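# Averaging Hyperbolic Representations: the optimal approximation exponent of matrix-form barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment by optimal transport (OT) turns a coupling into a map by averaging target points. In hyperbolic space, the least-squares average is the Fréchet mean, which is computed iteratively. The gyrobarycenter mapping instead multiplies the coupling by a matrix of fixed features and decodes each row. This work studies how well a mapping of this form, with $k$ continuous features and an arbitrary decoder, can solve the least-squares problem. The data lie within distance $R\ge1$ of the origin of the Poincaré ball of dimension $d\ge2$ and curvature $-1$.

The worst-case approximation ratio of the gyrobarycenter has order $e^{2R}/R^2$, while that of the Euclidean barycenter has order $e^R/R^2$. For all fixed $k\ge d$, the best possible ratio is $\exp\big((d-1)R/k+O(\sqrt R)\big)$. For every fixed $\varepsilon>0$, the number of features needed for ratio $1+\varepsilon$ has order $dR$. These results count features and do not bound the running time of the decoder.

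## 1 Introduction

Hyperbolic embeddings represent hierarchies in few dimensions by placing deep nodes far from the origin [2]. Two such embeddings can be aligned with OT [1, 3]. A coupling assigns a distribution of target points to each source point, and averaging these distributions gives a map.

Hoyos-Idrobo [1] proposed to average with a matrix version of the gyrobarycenter. As in the Euclidean case, the coupling then enters through one matrix product. That work motivates the choice by the empirical closeness of the gyromidpoint to the Fréchet mean. Its error bound for the learned map leaves two gyrobarycenter terms unestimated. Its experiments find similar performance for Euclidean and hyperbolic methods.

We ask how far this construction can be improved while keeping its matrix form. We allow any features and any decoder, and compare the least-squares cost of the output with that of the Fréchet mean.

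**Our contributions.** For data within distance $R\ge1$ of the origin, we prove three worst-case results.

- The approximation ratio of the gyrobarycenter exceeds that of the Euclidean barycenter by a factor of order $e^R$.
- For every fixed $k\ge d$, the best ratio with $k$ features grows in $R$ with exponent exactly $(d-1)/k$.
- Every fixed ratio greater than one needs, and is achieved with, order $dR$ features.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\operatorname{dist}$ for the hyperbolic distance. Positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise. The symbol $\asymp$ denotes equality up to such constants. Throughout, $d\ge2$ and $R\ge1$.

## 2 Background

### 2.1 Averaging in Hyperbolic Spaces

**The Poincaré ball.** On the open unit ball of $\mathbb R^d$, put $h(x)=1-\|x\|^2$. The distance is given by
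$$\sinh\frac{\operatorname{dist}(z,x)}2=\frac{\|z-x\|}{\sqrt{h(z)h(x)}}.\tag{1}$$
Let $\mathcal X_R=\{x:\operatorname{dist}(0,x)\le R\}$. On this set, $h\ge e^{-R}$. For curvature $-1/s^2$, our statements hold with $R/s$ in place of $R$.

**The Fréchet mean.** Let $\mathcal P_R$ be the set of finitely supported probability measures on $\mathcal X_R$. For $\mu\in\mathcal P_R$, the function
$$V_\mu(z)=\int\operatorname{dist}(z,x)^2\,d\mu(x)$$
has a unique minimizer $m_\mu$, which lies in $\mathcal X_R$ [4]. We set $\sigma_\mu^2=V_\mu(m_\mu)$. Minkowski's inequality gives
$$V_\mu(z)^{1/2}\le\sigma_\mu+\operatorname{dist}(z,m_\mu).\tag{2}$$

**Two explicit averages.** With the Lorentz factor $\gamma_x=h(x)^{-1/2}$ and the Möbius scalar product $\otimes$, the Euclidean barycenter and the gyrobarycenter [1, 5] are
$$B^{\mathrm E}(\mu)=\int x\,d\mu,\qquad B^{\mathrm H}(\mu)=\frac12\otimes\frac{\int\gamma_x^2\,x\,d\mu}{\int(\gamma_x^2-\frac12)\,d\mu}.$$
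The gyrobarycenter equals the Lorentzian centroid, that is, the minimizer of $z\mapsto\int\cosh\operatorname{dist}(z,x)\,d\mu(x)$ [6, 7].

### 2.2 Barycenter mapping in OT

Let $\mathbf M$ couple source points $x_i^{\mathrm s}$, of weights $a_i>0$, with target points $x_j^{\mathrm t}\in\mathcal X_R$. Its $i$-th row defines the measure $\mu_i$ with mass $\mathbf M_{ij}/a_i$ at $x_j^{\mathrm t}$. The barycentric projection is the map $T$ that minimizes
$$\mathcal E_{\mathbf M}(T)=\sum_{i,j}\mathbf M_{ij}\operatorname{dist}\big(T(x_i^{\mathrm s}),x_j^{\mathrm t}\big)^2,$$
namely $T(x_i^{\mathrm s})=m_{\mu_i}$. The gyrobarycenter mapping uses $B^{\mathrm H}(\mu_i)$ instead.

## 3 Related work

**Hyperbolic means.** Lou et al. [8] give an iterative solver for the Fréchet mean. They also measure, on random inputs, the relative error in $V_\mu$ of two explicit averages. Recent work discusses when the Lorentzian centroid and the Fréchet mean agree [9, 10]. These comparisons concern particular formulas, whereas we optimize over all formulas of a given size.

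**Averaged features.** Decoding a sum of features is the Deep Sets architecture [11]. The lower bounds on its width in [12, 13] concern the representation of all continuous set functions. Closer to our setting is sparse recovery from linear measurements, including recovery in the planar earth mover distance [14]. Our lower bound adapts the volume argument used in sparse recovery [15].

**Embeddings.** The hyperbolic distance is a squared Hilbert distance [16]. With the Johnson–Lindenstrauss lemma, this approximates $\operatorname{dist}^2$ on $N$ points using $O(\log^2N)$ features at fixed relative accuracy. On a unit net of $\mathcal X_R$, that is $O(d^2R^2)$ features. We obtain the optimal order $dR$ on the whole ball.

Our construction for fixed $k$ draws on snowflake embeddings [17, 18], on Nash's successive corrugations [19], and on the folding of thin boxes into thick ones, as in [20]. Our construction for large $k$ uses random Fourier features [21], whose relative error for the Gaussian kernel is studied in [22]. Controlling many consecutive scales with a fixed budget per scale is an idea from tree codes [23].

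## 4 Matrix-form Barycenters

### 4.1 The model

**Definition 1.** A *$k$-feature barycenter* is a rule $B(\mu)=D\big(\int\Phi\,d\mu\big)$, where $\Phi:\mathcal X_R\to\mathbb R^k$ is continuous and $D$ is any map from $\mathbb R^k$ to the Poincaré ball. Both may depend on $d$ and $R$, but not on $\mu$. The *ratio* $A(B)$ is the least $A$ such that
$$V_\mu(B(\mu))\le A\,V_\mu(m_\mu)\qquad\text{for all }\mu\in\mathcal P_R,$$
or $\infty$ if there is none. We write $A_k(d,R)$ for the infimum of $A(B)$ over all $k$-feature barycenters.

Applied to a coupling, such a rule has the matrix form
$$B_{\mathbf M}(\mathbf X^{\mathrm s})=D\big(\operatorname{diag}(\mathbf M\mathbf 1)^{-1}\,\mathbf M\,\Phi(\mathbf X^{\mathrm t})\big),$$
where $\Phi$ and $D$ act on rows. The number $A(B)$ is its worst-case approximation ratio for minimizing $\mathcal E_{\mathbf M}$. The rule $B^{\mathrm E}$ has $d$ features and $B^{\mathrm H}$ has $d+1$.

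If $k<d$, the Borsuk–Ulam theorem gives two points with equal features. Their Dirac masses show that $A_k=\infty$. We therefore assume $k\ge d$.

### 4.2 Analysis: Approximation Ratios

**The explicit averages.**

**Theorem 1.** *We have*
$$\frac{e^{2R}}{36R^2}\le A(B^{\mathrm H})\le\frac{\sinh^2R}{R^2},\qquad\frac{e^R}{32R^2}\le A(B^{\mathrm E})\le C\,\frac{e^R}{R^2}.$$

*Proof.* See Section A.1.

A remote mass of order $e^{-2R}$ moves the gyrobarycenter by a constant distance. The corresponding example for the Euclidean barycenter uses mass $e^{-R}$.

**A fixed number of features.** Neither exponent is optimal, even without adding features.

**Theorem 2.** *For every $k\ge d$ there is a constant $C_k$, depending only on $k$, such that*
$$\frac1{30R^2}\exp\Big(\frac{d-1}kR\Big)\le A_k(d,R)\le\exp\Big(\frac{d-1}kR+C_k\sqrt R\Big).$$
*The lower bound also holds for discontinuous features, and uses only measures with at most $k+2$ atoms.*

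*Proof.* See Sections A.2 and A.3.

The ball contains about $e^{(d-1)R}$ separated points, and their features must share a $k$-dimensional convex body. This gives the lower bound. Attaining it requires features that almost fill the body while remaining close to a similarity on each hyperbolic unit ball. We obtain them by folding the ideal boundary at about $\sqrt R$ scales.

For $d=10$, the dimension used in [1], the exponents are as follows.

| Rule | Features | $\lim_{R\to\infty}R^{-1}\log A$ |
|---|---|---|
| Gyrobarycenter | 11 | $2$ |
| Euclidean barycenter | 10 | $1$ |
| Best rule | 11 | $9/11$ |
| Best rule | 100 | $9/100$ |

**A growing number of features.** The next bounds are uniform in $d$, $k$ and $R$.

**Theorem 3.** *(i) For all $k\ge d$,*
$$\tfrac1{40}\,e^{dR/(4k)}\le A_k(d,R)\le C\,e^{CdR/k}.$$
*(ii) For every $\varepsilon>0$ there is $C(\varepsilon)$, depending only on $\varepsilon$, such that $A_k(d,R)\le1+\varepsilon$ whenever $k\ge C(\varepsilon)\,dR$.*

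*Proof.* See Sections A.2 and A.4.

Thus, for each fixed $A>1$, the least number of features that achieves ratio $A$ has order $dR$.

**Consequence for transport maps.** Let $T^*$ be any map, for instance the true transport map. The triangle inequality in $L^2(\mu_i)$ gives
$$\sum_ia_i\operatorname{dist}\big(B(\mu_i),T^*(x_i^{\mathrm s})\big)^2\le\big(1+\sqrt{A(B)}\big)^2\,\mathcal E_{\mathbf M}(T^*).$$
Conversely, suppose that this holds for all $\mathbf M$ and $T^*$ with some constant $K$. Taking one source point and $T^*=m_\mu$ in (2) gives $A(B)\le(1+\sqrt K)^2$. The exponents above therefore also describe how much a rule can amplify the discrepancy between a coupling and a map.

## 5 Discussion

The exponent of the gyrobarycenter mapping can be lowered from $2$ to $(d-1)/(d+1)$ with the same number of features, and no further. A bounded ratio requires the number of features to grow linearly with the radius.

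These are worst-case results over a ball centered at the origin, and they do not predict retrieval performance. The gyrobarycenter commutes with isometries and has an explicit decoder. Our rules are tied to the origin, and their decoders search over $\mathcal X_R$, although they never revisit the data. Fast decoding, the true size of the $O(\sqrt R)$ term, and the best $C(\varepsilon)$ are left open.

## A Proofs of main theorems

We begin with coordinates for pairs of points. For $z,x$ in the Poincaré ball, put
$$a=\log\frac{h(z)}{h(x)},\qquad u=\frac{\|z-x\|}{h(z)}.$$
Since $|h(x)-h(z)|\le2\|z-x\|$, the pair $(a,u)$ lies in
$$\Omega=\{(a,u):|e^{-a}-1|\le2u\}.$$
By (1), $\operatorname{dist}(z,x)=\delta(a,u):=2\operatorname{arsinh}(ue^{a/2})$. Neither $\Omega$ nor $\delta$ depends on $d$ or $R$.

**Lemma 1.** *On $\Omega$,*
$$\max\{|a|,\log(1+2u)\}\le\delta\le|a|+2\log(1+2u),\qquad|\delta-a-2\log(1+u)|\le C.$$

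*Proof.* The definition of $\Omega$ says that $ue^{a/2}\ge\sinh(|a|/2)$, so $\delta\ge|a|$. Hence $2u=2e^{-a/2}\sinh(\delta/2)\le e^\delta-1$. The upper bound follows from $\operatorname{arsinh}u\le\log(1+2u)$ and
$$\operatorname{arsinh}(tu)\le\log t+\operatorname{arsinh}u\qquad(t\ge1).\tag{3}$$
Finally, $\delta=a+2\log(e^{-a/2}+u)+O(1)$, and $1-2u\le e^{-a}\le1+2u$ gives $e^{-a/2}+u\asymp1+u$. ∎

### A.1 The explicit averages

**Gyrobarycenter.** For $0\le t\le2R$,
$$t^2\le2(\cosh t-1)\le(\sinh R/R)^2\,t^2.$$
The minimizing property of $B^{\mathrm H}$, tested against $m_\mu$, gives the upper bound.

For the lower bound, take $x$ at distance $R$ from the origin. Put mass $1-p$ at $x$ and mass $p$ at $-x$, where $p/(1-p)=e^{-2R}$. The distance $t$ from $x$ to $B^{\mathrm H}(\mu)$ solves $\sinh t=e^{-2R}\sinh(2R-t)$. Thus $e^{2t}=2/(1+e^{-4R})$, and $t\ge1/3$. Hence $V_\mu(B^{\mathrm H}(\mu))\ge(1-p)/9$, whereas $V_\mu(x)=4R^2p$.

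**Euclidean barycenter.** Put mass $p=e^{-R}$ at the origin and the rest at the same $x$. Since $\|x\|=\tanh(R/2)$,
$$\operatorname{dist}(x,(1-p)x)\ge\log\big(1+p(e^R-1)/2\big)\ge1/4.$$
Thus $V_\mu(B^{\mathrm E}(\mu))\ge1/32$, whereas $V_\mu(x)=pR^2$.

For the upper bound, fix $\mu$ and write $m=m_\mu$, $\sigma=\sigma_\mu$ and $z=B^{\mathrm E}(\mu)$. If $t=\operatorname{dist}(m,x)$, Lemma 1 gives
$$\frac{\|x-m\|}{h(m)}\le\min\{e^t-1,\,2e^R\}\le t+\frac{2e^R}{R^2}t^2,$$
as one checks separately for $t\le R$ and $t\ge R$. Lemma 1 also gives $h(x)\ge h(m)e^{-t}$. By concavity of $h$ and Jensen's inequality, $h(z)\ge h(m)e^{-\sigma}$. Now (1) and (3) yield
$$\operatorname{dist}(z,m)\le\sigma+2\operatorname{arsinh}\Big(\sigma+\frac{2e^R}{R^2}\sigma^2\Big)\le C\,\frac{e^{R/2}}R\,\sigma,$$
where we used $\operatorname{arsinh}(s+t)\le s+2\sqrt t$. Inequality (2) completes the proof of Theorem 1. ∎

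### A.2 Lower bounds

Put $\alpha=(d-1)/k<1$. The lower bounds in Theorems 2 and 3 are the cases $s=1$ and $s=R/2$ of the next lemma.

**Lemma 2.** *For $0<s\le R$, every $k$-feature barycenter satisfies $A(B)\ge s^2e^{\alpha(R-s)}/(10R^2)$.*

*Proof.* Take a maximal set of unit vectors with mutual distances at least $\vartheta=2e^{s-R}$, and let $N$ be its size. The caps of chordal radius $\vartheta$ around them cover the sphere. Each cap lies on the boundary of a convex subset of a ball of radius $\vartheta$, so its normalized area is at most $\vartheta^{d-1}$. Hence $N\ge\vartheta^{-(d-1)}$.

Let $x_1,\dots,x_N$ be the points at distance $R$ from the origin in these directions. Their mutual distances are at least $2\operatorname{arsinh}(e^{s-R}\sinh R)\ge2s$.

Assume that $A=A(B)$ is finite, and take $0<p<s^2/(s^2+4R^2A)$. Let $\mathcal K$ be the convex hull of the $\Phi(x_i)$. We claim that its subsets $(1-p)\Phi(x_i)+p\mathcal K$ are disjoint.

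Otherwise there are measures $\mu,\nu$ with the same feature average, having mass at least $1-p$ at distinct points $x_i,x_j$ respectively. By Carathéodory's theorem, each needs at most $k+2$ atoms. Their common output $z$ is at distance at least $s$ from one of the two points, say $x_i$. Then
$$(1-p)s^2\le V_\mu(z)\le A\,V_\mu(x_i)\le4R^2Ap,$$
contrary to the choice of $p$.

Comparing volumes in the affine hull of $\mathcal K$ gives $Np^k\le1$. Letting $p$ increase to its bound, and using $A\ge1$, we obtain
$$5R^2A/s^2\ge1+4R^2A/s^2\ge N^{1/k}\ge e^{\alpha(R-s)}/2.\qquad∎$$

### A.3 Folded features

Put $n=d-1$, $p=k-n\ge1$ and $\alpha=n/k$. We write points of $\mathbb R^k$ as $y=(\xi,v)\in\mathbb R^n\times\mathbb R^p$. In this section, $C$ may depend on $k$. The letter $E$ denotes a factor $\exp(C\sqrt R)$ and may change between occurrences.

A homeomorphism $f$ of $\mathbb R^k$ has *stretch* in an interval at $y$ if that interval contains all limit points of $\|f(y')-f(y)\|/\|y'-y\|$ as $y'\to y$. Stretch bounds multiply under composition, and upper bounds can be integrated along segments. If the stretch is at least $\lambda$ on the open ball of radius $r$ around $y$, then
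$$\|f(y')-f(y)\|\ge\lambda\min\{r,\|y'-y\|\}\qquad\text{for all }y'\in\mathbb R^k.\tag{4}$$
To see this, pull back the segment from $f(y)$ to $f(y')$ and follow the resulting curve until it ends or leaves the ball.

**Lemma 3 (One scale).** *Let $L\ge2$, $\kappa=4^{n+1}\sqrt k$ and $b=\kappa L^k$. There is a $b^C$-bi-Lipschitz homeomorphism $f$ of $\mathbb R^k$ that is the identity on $\{\|v\|\ge b\}$ and has stretch within a factor $C$ of $b^{1-\alpha}$ on $\{\|v\|<1\}$.*

*Proof.* **Step 1: a planar fold.** Put $\ell=5L-4$. Define continuous piecewise linear functions $X,Y,N$ on $\mathbb R$ by $(X,Y,N)(0)=(0,-\ell/2,-1)$ and the following periodic sequence of slopes.

| Interval length | $X'$ | $Y'$ | $N'$ |
|---|---|---|---|
| $\ell$ | $1/\ell$ | $1$ | $0$ |
| $4$ | $1$ | $0$ | $1/2$ |
| $\ell$ | $1/\ell$ | $-1$ | $0$ |
| $4$ | $1$ | $0$ | $-1/2$ |

The period is $10L$, over which $X$ increases by $10$. Thus $|X(\xi)-\xi/L|\le10$, $|Y|\le\ell/2$ and $|N|\le1$. On the long intervals, $NY'=-1$.

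For $|v|\le1$, put $U(\xi,v)=X(\xi)+vN(\xi)$. Since $\partial_\xi U\ge1/\ell$, the equation
$$G(U(\xi,v),v)=Y(\xi)+v$$
defines a function $G$ on the same strip. Almost everywhere, $\partial_vG=1-NY'/\partial_\xi U\ge1$.

For $|v|\ge4$, put $U(\xi,v)=\xi/L$ and $G(\xi,v)=Lv$. For $1\le|v|\le4$, interpolate both functions linearly in $v$. Using $|G(\cdot,\pm1)|\le5L/2$, we find that $U$ and $G$ are $CL$-Lipschitz on $\mathbb R^2$, with
$$\partial_\xi U\ge\frac1{5L},\qquad\partial_vG\ge1,\qquad|U-\xi/L|+|G-Lv|\le CL.\tag{5}$$

Define $S(\xi,v)=\big(U(\xi,v),\,G(U(\xi,v),v)\big)$. It is a composition of two maps, each changing one coordinate with slope bounded below. Hence it is an $L^C$-bi-Lipschitz homeomorphism. On $|v|<1$, its Jacobian is almost everywhere
$$\begin{pmatrix}X'+vN'&N\\Y'&1\end{pmatrix}.$$
This matrix has norm at most $3$ and determinant at least $1/2$. So the stretch on this strip lies in $[1/6,3]$.

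For $\chi\in[0,1]$, define $S^\chi$ in the same way from $\chi U+(1-\chi)\xi/L$ and $\chi G+(1-\chi)Lv$. These functions still satisfy (5), and they are $CL$-Lipschitz jointly in $(\xi,v,\chi)$.

**Step 2: folding each pair of coordinates.** Start with widths $w_1=\dots=w_p=1$. Go through the $np$ pairs $(i,j)$ in any order. For each pair, apply the map that replaces $(\xi_i,v_j)$ by
$$w_j\,S^\chi(\xi_i/w_j,\,v_j/w_j),$$
and then replace $w_j$ by $4Lw_j$. Here $\chi$ is $\big(4-\max_{j'\ne j}|v_{j'}|/w_{j'}\big)/3$ clipped to $[0,1]$, with $\chi=1$ if $p=1$.

The cutoff depends only on unchanged coordinates, and all widths lie in $[1,(4L)^n]$. Each map is therefore again an $L^C$-bi-Lipschitz homeomorphism. It has two further properties.

- On the slab where $|v_{j'}|<w_{j'}$ for all $j'$, its stretch lies in $[1/6,3]$. It sends this slab into the slab with the updated widths.
- If $|v_{j'}|\ge4w_{j'}$ for some $j'$, it divides $\xi_i$ by $L$ and multiplies $v_j$ by $L$.

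Let $P$ be the composition of these maps. By the first property, $P$ has stretch in $[1/C,C]$ on $\{\|v\|<1\}$.

If $\|v\|\ge\kappa$, some coordinate of $v$ has size at least $4^{n+1}$. After $r\le n$ folds of that coordinate, its size is at least $4^{n+1}L^r\ge4(4L)^r$. So the second property applies at every step, and $P(\xi,v)=(L^{-p}\xi,L^nv)$.

**Step 3: restoring the identity.** Let $Q$ fix $\xi$ and the direction of $v$, and change $t=\|v\|$ as follows. It keeps $t$ for $t\le1$, replaces it by $t/L^k$ for $t\ge b$, and interpolates linearly in between. This map is $b^C$-bi-Lipschitz.

Set $f=L^p\,(P\circ Q)$. It is the identity for $\|v\|\ge b$, because $p+n=k$. On $\{\|v\|<1\}$, its stretch is within a factor $C$ of $L^p=(b/\kappa)^{1-\alpha}$. ∎

**Lemma 4 (All scales).** *Let $\tau(v)$ be $\|v\|$ clipped to $[e^{-R},e^R]$. There is a homeomorphism $H$ of $\mathbb R^k$ whose stretch at every $(\xi,v)$ is within a factor $E$ of $\tau(v)^{\alpha-1}$.*

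*Proof.* Apply Lemma 3 with $L=e^{\sqrt R}$. Then $b\le E$, and $J=\lceil2R/\log b\rceil\le C\sqrt R$. Put
$$f_i(y)=b^{-i}f(b^iy),\qquad H_0=f_0\circ f_1\circ\dots\circ f_J,\qquad\mathcal S_i=\{\|v\|<b^{1-i}\}.$$
The map $f_i$ is the identity outside $\mathcal S_i$, so it preserves $\mathcal S_j$ for every $j\le i$. On $\mathcal S_{i+1}$, its stretch is within a factor $C$ of $b^{1-\alpha}$.

Fix $y=(\xi,v)$. Let $j$ be $\lfloor\log_b(1/\|v\|)\rfloor$ clipped to $[0,J]$, with $j=J$ if $v=0$.

- The maps $f_i$ with $i\ge j+2$ are the identity near $y$.
- The maps with $i\in\{j,j+1\}$ change the stretch by a factor between $b^{-C}$ and $b^C$.
- Each map with $i<j$ is applied at a point of $\mathcal S_{i+1}$.

The stretch of $H_0$ at $y$ is therefore within a factor $C^Jb^C\le E$ of $b^{j(1-\alpha)}$. The map $H(y)=e^{\alpha R}H_0(e^{-R}y)$ has the required property. ∎

**Lemma 5 (Features).** *There are a continuous $\Phi:\mathcal X_R\to\mathbb R^k$ and a positive function $\eta$ such that, for $x,y\in\mathcal X_R$ and $\delta=\operatorname{dist}(x,y)$,*
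$$E^{-1}\eta(y)\min\{1,\delta\}\le\|\Phi(x)-\Phi(y)\|\le E\,\eta(y)\big(\delta+e^{\alpha R}\delta^2\big).$$

*Proof.* Identify hyperbolic space with the upper half-space $\{(\xi,te_1):t>0\}\subset\mathbb R^k$, with origin $(0,e_1)$. For $y\in\mathcal X_R$ of height $t$, the half-space distance formula gives
$$e^{-R}\le t\le\|y\|\le e^R,\qquad1+\|y\|^2\le2te^R,\qquad t(1-e^{-\delta})\le\|x-y\|\le t(e^\delta-1).$$
Apply (4) with $r=t/2$. For $\delta\le1$, also integrate along the segment $[x,y]$, whose heights lie in $[t/e,et]$. Lemma 4 then gives
$$\|H(x)-H(y)\|\ge E^{-1}t^\alpha\min\{1,\delta\},\qquad\|H(x)-H(y)\|\le E\,t^\alpha\delta\quad\text{if }\delta\le1.\tag{6}$$

We make the image bounded by an inversion. Put $y_0=(0,-e_1)$ and
$$\rho(y)=\|H(y)-H(y_0)\|,\qquad\Phi(y)=\frac{H(y)-H(y_0)}{\rho(y)^2},\qquad\eta(y)=\frac{t^\alpha}{\rho(y)^2}.$$
Since $\|y-y_0\|\ge1+t$, applying (4) at $y$ and at $y_0$ gives
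$$\rho(y)\ge E^{-1}\max\{1,t^\alpha\}.\tag{7}$$
In particular, $\|\Phi\|\le E$.

Let $T=\max\{1,\|y\|\}$. Join $y$ to $y_0$ by moving vertically to height $T$, horizontally to $\xi=0$, and vertically down. Integrating the stretch along this path gives $\rho(y)\le E\,T^\alpha$. Hence
$$\eta(y)\ge E^{-1}(t/T^2)^\alpha\ge E^{-1}e^{-\alpha R}.\tag{8}$$

Write $\Delta=\|H(x)-H(y)\|$. The inversion identity is
$$\|\Phi(x)-\Phi(y)\|=\frac{\Delta}{\rho(x)\rho(y)}.$$
As $\rho(x)\le\rho(y)+\Delta$, this is at least $\min\{\Delta,\rho(y)\}/(2\rho(y)^2)$. The lower bound now follows from (6) and (7).

If $\delta\le1$, then (6), and (7) at $x$, give $\rho(y)\le\rho(x)+Et^\alpha\le E\rho(x)$. Thus $\|\Phi(x)-\Phi(y)\|\le E\eta(y)\delta$. If $\delta>1$, the upper bound follows from $\|\Phi\|\le E$ and (8). ∎

**Proof of the upper bound in Theorem 2.** Let $D(w)$ be a point of $\mathcal X_R$ whose feature vector is nearest to $w$. Fix $\mu$, and write $z=B(\mu)$, $m=m_\mu$ and $\sigma=\sigma_\mu$. Then
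$$\|\Phi(z)-\Phi(m)\|\le2\Big\|\int\Phi\,d\mu-\Phi(m)\Big\|\le E\,\eta(m)\big(\sigma+e^{\alpha R}\sigma^2\big).$$
If $\sigma\le e^{-\alpha R/2}$, the lower bound in Lemma 5 gives
$$\min\{1,\operatorname{dist}(z,m)\}\le E\,e^{\alpha R/2}\sigma.$$
For larger $\sigma$ this inequality is trivial. Since $\operatorname{dist}(z,m)\le2R$, removing the minimum costs a factor $2R\le E$. By (2), $A(B)\le Ee^{\alpha R}$. ∎

### A.4 Fourier features

Constants are again absolute unless stated otherwise.

**Lemma 6.** *Suppose that $c_1\operatorname{dist}^2\le K\le c_2\operatorname{dist}^2$ on $\mathcal X_R^2$, with $c_1>0$. Suppose also that all the functions $K(z,\cdot)$ are affine combinations of the same $k$ continuous features. Then $A_k\le c_2/c_1$.*

*Proof.* The feature average determines the function $z\mapsto\int K(z,x)\,d\mu(x)$ on $\mathcal X_R$. Decode by minimizing it within a factor arbitrarily close to one. If its infimum is zero, then $\mu$ is a Dirac mass and the infimum is attained. ∎

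Put $g(u)=1-e^{-u^2}$ and
$$\Lambda_1(u)=\sum_{i\ge0}g(2^{-i}u),\qquad\Lambda_2(u)=\sum_{i\ge0}\Lambda_1(2^{-i}u)=\sum_{i\ge0}(i+1)\,g(2^{-i}u).$$
Each of these three functions is $u^2$ times a positive continuous function on $[0,\infty)$. Splitting the sums at $i=\log_2(1+u)$ gives
$$\Lambda_1(u)=\log_2(1+u)+O(1),\qquad\Lambda_2(u)=\tfrac12\log_2^2(1+u)+O(1+\log(1+u)).$$
Together with Lemma 1, this shows that on $\Omega$,
$$a^2+\Lambda_2(u)\asymp\delta^2,\qquad g(u)\le\Lambda_1(u)\le C\min\{\delta,\delta^2\},\tag{9}$$
$$\delta^2=a^2+4(\log2)\,a\Lambda_1(u)+8(\log2)^2\Lambda_2(u)+O(1+\delta).\tag{10}$$

The next lemma approximates $\Lambda_1$ at all scales with one set of $O(d)$ directions.

**Lemma 7.** *For $0<\varepsilon\le1/2$ there are $q\le C(\varepsilon)d$ vectors $w_j\in\mathbb R^d$ such that $\psi(v)=\frac1q\sum_j(1-\cos\langle w_j,v\rangle)$ satisfies, for all $v\in\mathbb R^d$,*
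$$\psi(v)\le2\|v\|^2,\qquad\Big|\sum_{i\ge0}\psi(2^{-i}v)-\Lambda_1(\|v\|)\Big|\le\varepsilon\Lambda_1(\|v\|).$$

*Proof.* Let $\varepsilon'=c\varepsilon^2$ and $q=\lceil Cd\,\varepsilon'^{-2}\log(1/\varepsilon')\rceil$. Draw the $w_j$ independently from $\mathcal N(0,2I)$, and put $Z(v)=\sum_{i\ge0}\psi(2^{-i}v)$. Then $\mathbb EZ(v)=\Lambda_1(\|v\|)$.

The matrix with rows $w_j$ has squared norm at most $2q(1+\varepsilon')$ with probability at least $3/4$ [25]. On this event, $\psi(v)\le(1+\varepsilon')\|v\|^2$ and $Z$ is $C$-Lipschitz.

Fix $v\ne0$, and put $\ell=\max\{1,\lceil\log_2\|v\|\rceil\}$. With $\theta=2^{-\ell}\langle w_1,v\rangle$, the variable $Z(v)$ is an average of $q$ independent copies of
$$\ell-\sum_{i=1}^\ell\cos(2^i\theta)+\sum_{i\ge0}\big(1-\cos(2^{-i}\theta)\big).$$
The last sum is at most $2|\theta|$. For $\theta$ uniform modulo $2\pi$, the lacunary sum in the middle has $L^r$ norm at most $C\sqrt{r\ell}$ for all $r\ge2$ [24]. When $\ell\ge2$, our $\theta$ has variance in $[1/2,2]$. Its density modulo $2\pi$ is then bounded by $C$, so the same estimate holds. For $\ell=1$ the estimate is trivial.

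Each centered copy thus has sub-Gaussian norm at most $C\sqrt\ell$. Hoeffding's inequality [25] gives
$$\mathbb P\big(|Z(v)-\Lambda_1(\|v\|)|>\varepsilon'\ell\big)\le2e^{-c\varepsilon'^2q\ell}.$$
The vectors with a given $\ell$ have an $\varepsilon'$-net of size at most $(C2^\ell/\varepsilon')^d$. By the choice of $q$, the failure probabilities sum to less than $1/4$ over all these nets. Since $Z$ and $\Lambda_1$ are $C$-Lipschitz, some choice of the $w_j$ satisfies the norm bound and
$$|Z(v)-\Lambda_1(\|v\|)|\le C\varepsilon'\ell\qquad\text{for all }v\ne0.$$

If $\|v\|\ge\sqrt\varepsilon/4$, then $\Lambda_1(\|v\|)\ge c\varepsilon\ell$. The relative error is then at most $\varepsilon/4$, provided the constant in $\varepsilon'$ is small enough.

For smaller $v\ne0$, choose $i\ge1$ with $2^i\|v\|\in[\sqrt\varepsilon/4,\sqrt\varepsilon/2)$. We have $\psi(2v)\le4\psi(v)$ and $\frac43u^2(1-u^2)\le\Lambda_1(u)\le\frac43u^2$. Hence
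$$(1-\varepsilon/4)^2\,\tfrac43\|v\|^2\le4^{-i}Z(2^iv)\le Z(v)\le(1+\varepsilon')\,\tfrac43\|v\|^2,$$
which proves the remaining case. ∎

**Finitely many frequencies.** Fix integers $r,L\ge1$. Round $1/h(z)$ up to the nearest number $\lambda=\lambda(z)$ in the grid $\{2^{j/r}:j\in\mathbb Z\}$, and put
$$\psi_i=\psi\big(2^{-i}\lambda(z-x)\big).$$
For $t\ge1$, we have $g(u)\le g(tu)\le t^2g(u)$. So Lemma 7 gives, for $x\ne z$,
$$\frac{\sum_i\psi_i}{\Lambda_1(u)},\quad\frac{\sum_i(i+1)\psi_i}{\Lambda_2(u)}\ \in\ \big[\,1-\varepsilon,\ (1+\varepsilon)4^{1/r}\,\big].\tag{11}$$
By Lemma 1 and concavity,
$$\delta\ge\log(1+\lambda\|z-x\|)\ge\tfrac12\|z-x\|\log(1+2\lambda).$$
The terms with frequency $2^{-i}\lambda<2^{-L}$ therefore satisfy
$$\sum_{2^{-i}\lambda<2^{-L}}(i+1)\psi_i\le C(L+\log\lambda)4^{-L}\|z-x\|^2\le CL4^{-L}\min\{\delta,\delta^2\}.\tag{12}$$
As $z$ varies, the other terms use $O(r(L+R))$ frequencies in total. For each frequency, the addition formula expresses $\psi_i$ as an affine combination of $2q$ fixed sines and cosines of $x$.

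**Proof of the upper bound in Theorem 3(i).** Take $\varepsilon=1/2$, $r=1$ and $L$ a large absolute constant. Write $\lambda(z)=2^j$. By (9), (11) and (12),
$$K(z,x):=a^2+\sum_{l=-L}^{j}(j-l+1)\,\psi\big(2^l(z-x)\big)\asymp\operatorname{dist}(z,x)^2.$$
For an integer $T\ge1$, let $K_T$ retain $a^2$ and only the terms with $l\equiv-L\pmod T$. The weights decrease in $l$, and $\psi(2v)\le4\psi(v)$. Thus $K_T\le K\le4^TK_T$.

The kernel $K_T$ uses at most $C_0d(1+R/T)$ features, including $\log h$ and $\log^2h$, where $C_0$ is absolute. If $k\ge2C_0d$, choose $T=\lceil2C_0dR/k\rceil$ and apply Lemma 6. If $d\le k<2C_0d$, use $B^{\mathrm E}$ and Theorem 1. ∎

**Proof of Theorem 3(ii).** Call a function $F$ on $\Omega$ *admissible* if, for every $\varepsilon>0$, there is a constant $C(F,\varepsilon)$ with the following property. For all $d$ and $R$, some kernel $K$ on $\mathcal X_R^2$ satisfies
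$$|K(z,x)-F(a,u)|\le\varepsilon\delta^2,$$
and all $K(z,\cdot)$ are affine combinations of at most $C(F,\varepsilon)\,dR$ common continuous features.

Admissible functions form a vector space. It is closed under approximation with errors at most $\varepsilon\delta^2$, for arbitrarily small $\varepsilon$. By Lemma 6, it suffices to show that $\delta^2$ is admissible.

*Global terms.* The function $a^2$ is admissible. So are $\Lambda_2(u)$ and $a\Lambda_1(u)$, by (9), (11) and (12) with $r$ and $L$ large. For the latter, we also multiply each Fourier feature by $\log h(x)$.

*Local terms.* Let $\beta$ be continuous with compact support, and let $t>0$. We show that $a^2\beta(a)$ and $\beta(a)g(tu)$ are admissible. Constants in this step may depend on $\beta$ and $t$.

Interpolate $\beta(\log h(z)-\log h(x))$ piecewise linearly in $\log h(x)\in[-R,0]$. A uniform grid with $C(\varepsilon)R$ hat functions gives error at most $\varepsilon$. Multiplying by $a^2$ settles the first function.

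For the second, note that $g(tu)=\Lambda_1(tu)-\Lambda_1(tu/2)$. Lemma 7 and (9) give, for $r$ large,
$$\big|\psi(t\lambda(z-x))-g(tu)\big|\le C\varepsilon\delta^2,\qquad g(tu)\le C\delta^2.$$
The product of the two approximations thus has error at most $C\varepsilon\delta^2$. Since $\beta$ has compact support, a given hat function has a nonzero coefficient for only $C(\varepsilon)$ values of $\lambda(z)$. Hence $C(\varepsilon)\,dR$ features suffice.

*The remainder.* Choose a compactly supported continuous function $\chi$ equal to $1$ near $0$, and put
$$\Theta=\delta^2-(1-\chi(a))a^2-4(\log2)\,a\Lambda_1(u)-8(\log2)^2\Lambda_2(u).$$
It remains to show that $\Theta$ is admissible. The only point of $\Omega$ with $u=0$ is $(0,0)$, and $\Theta/g(u)$ extends continuously to it. By (10), $|\Theta|\le C(1+\delta)$. By Lemma 1, the sublevel sets of $\delta$ in $\Omega$ are compact.

Cutting off at large $\delta$ therefore approximates $\Theta$ within $\varepsilon\delta^2$ by $g(u)F(a,u)$, where $F$ is continuous and compactly supported on $\Omega$. Extend $F$ to a compactly supported continuous function on $\mathbb R\times[0,\infty)$. By the Stone–Weierstrass theorem, $F$ is uniformly within $\varepsilon$ of a finite sum $\sum_{l\ge1}\beta_l(a)e^{-lu^2}$, with each $\beta_l$ continuous and compactly supported. These choices do not depend on $d$ or $R$.

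After multiplication by $g(u)$, the new error is at most $C\varepsilon\delta^2$, by (9). Finally,
$$g(u)e^{-lu^2}=g\big(\sqrt{l+1}\,u\big)-g\big(\sqrt l\,u\big),$$
so the approximating function is a finite sum of local terms. Hence $\Theta$ is admissible, and so is $\delta^2$. ∎
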